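# Brown's undecided zone in every dimension: Poincaré priors, outward curves, and sharp thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Brown's theorem, a generalized Bayes estimator of a normal mean with bounded drift is admissible exactly when $\mathbb R^m$, weighted by the marginal $f^*$, is parabolic. Roshka showed that Brown's sphere test detects every admissible case when $f^*$ is doubling and Poincaré. He also built an inadmissible example in this class on $\mathbb R^3$ that the ray test misses. We strengthen both theorems. (A) The first needs no doubling, and needs the Poincaré inequality only on balls about the origin. It fails after any unbounded loss in the Poincaré constant. (B) The second holds in every dimension $m\ge2$ and for every transient volume growth in the class. Moreover, the resistance can be made infinite along every curve on which $|x|$ increases to infinity, and these curves then have modulus zero. (C) We determine exactly which rates of decay of the drift permit such examples. For volume growth $r^D$, $D>2$, and drift $O(|x|^{-\beta})$, $0\le\beta\le1$, an undecided marginal exists in the Muckenhoupt class $A_q$ if and only if $D-2<(1-\beta)(q-2)$.

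## 1. Introduction

We observe $X\sim N_m(\theta,I_m)$, $m\ge2$, and estimate $\theta$ under quadratic loss. Let $\varphi$ be the standard normal density. A prior $F$ with finite marginal $f^*=\varphi*F$ gives the generalized Bayes estimator
$$\delta_F(x)=x+\nabla\log f^*(x).$$
When the *drift* $\nabla\log f^*$ is bounded, $\delta_F$ is admissible if and only if $(\mathbb R^m,f^*dx)$ is parabolic [4]. Brown supplied two ways to check this. Let $\overline{f^*}(r)$ be the mean of $f^*$ on $\{|x|=r\}$, and consider
$$\int_1^\infty\frac{dr}{r^{m-1}\overline{f^*}(r)},\qquad \int_1^\infty\frac{dr}{r^{m-1}f^*(r\xi)}\quad(|\xi|=1).$$
Divergence of the first integral gives admissibility (the *sphere test*). Convergence of the second for a set of $\xi$ of positive measure gives inadmissibility (the *ray test*). Following Roshka [13], we call the set of priors on which both tests are silent the *undecided zone*.

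Roshka studied marginals that are doubling and satisfy a scale-invariant Poincaré inequality (D+P). He proved that for them the sphere test is necessary as well as sufficient [13, Thm. 3.1], but the ray test is not [13, Thm. 4.1]. His example is a prior on $\mathbb R^3$ with volume growth $r^3$ that is small near a lattice of circles. The planar case is left open in [13, §7]. We ask which hypotheses the first theorem needs, how widespread the second phenomenon is, and whether bending the rays repairs the test.

- **(A) The sphere test is complete without doubling** (Theorem 3.1). It is enough to have the Poincaré inequality on balls about the origin, with the energy taken over all of $\mathbb R^m$. Its factor $r^2$ cannot be replaced by $r^2\psi(r)$ for any $\psi\to\infty$, even for doubling marginals (Proposition 5.4).

- **(B) No test along outward curves is complete** (Theorem 4.1). Let $m\ge2$. Every transient D+P marginal with bounded drift can be multiplied by an explicit factor that preserves these properties and the volume growth, and makes the resistance infinite along every unbounded *outward* curve. Outward curves include all half-lines, and all curves along which the distance from some point, in some norm, is nondecreasing. No random outward curve has finite energy. In particular, the planar case is settled.

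- **(C) The thresholds are exact** (Theorem 5.1). Let $V$ be a doubling volume growth with $\int^\infty r\,dr/V(r)<\infty$. The zone contains a doubling marginal with this growth and drift $O(\omega(|x|)/|x|)$ if and only if $\int^\infty\omega(r)^a\,r\,dr/V(r)=\infty$ for some $a$. For power rates we also find the exact Muckenhoupt exponent. Whenever an example exists, there is one with all the properties in (B).

The volume criterion behind (A) is classical under D+P and related hypotheses [6, 9, 15]. A version with hypotheses at a single centre, which still include doubling, is in [1]. On the side of (B), Eriksson-Bique, Koskela and Nguyen [5] showed that for $A_2$ weights the rays have positive modulus exactly when the volume integral converges. Koskela and Nguyen [11, Thm. 1.3] showed, for general polar coordinates under D+P and an annular chain condition, that this convergence is necessary. By (B), it is not sufficient for any polar coordinates made of outward curves.

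We keep from [13] the idea of using a power of the distance to a thin set. That such weights satisfy Poincaré inequalities when the complement of the set is a uniform domain goes back to Keith [10] and to Björn and Shanmugalingam [2]. Totally disconnected sets that stop straight segments are classical, and sets that force long detours appear in [8]. Our nested-subpath argument is the one used for the blenders of Bonatti and Díaz [3]. The new ingredient is a set of codimension almost one that stops every outward curve and still leaves wide passages at every scale.

*Organization.* Section 2 collects definitions and cited results. Section 3 proves the completeness statement in (A), and Section 4 proves (B). Section 5 proves (C) and the sharpness of (A). Section 6 discusses what is left open.

## 2. Preliminaries

### 2.1. Notation

A *weight* is a continuous positive function $w$ on $\mathbb R^m$. We write $\langle x\rangle=1+|x|$, $B_r=B(0,r)$, $w(S)=\int_Sw\,dx$ and $V_w(r)=w(B_r)$. Comparisons of volume growth refer to $r\ge1$. Implied constants may depend on $m$ and on the fixed weights and parameters.

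The weight is *doubling* if $w(2B)\lesssim w(B)$ for all balls. It is then also reverse doubling: $V_w(r)\lesssim(r/R)^\epsilon V_w(R)$ for $r\le R$ and some $\epsilon>0$. For $1\le p<\infty$, the Poincaré inequality on a ball $B$ of radius $\rho$ is
$$\int_B|u-u_B|^pw\le C\rho^p\int_B|\nabla u|^pw,\qquad u\in C^1(\mathbb R^m),\tag{$P_p$}$$
where $u_B$ is the $w$-mean. We call $w$ *D+P* if it is doubling and satisfies $(P_2)$ on all balls with one constant. The left side of $(P_p)$ is comparable to $\inf_c\int_B|u-c|^pw$. Hence multiplying $w$ by $h>0$ multiplies the constant by at most $2^p\sup_Bh/\inf_Bh$.

For $1<q<\infty$, $w\in A_q$ means that
$$\sup_B\Big(\frac1{|B|}\int_Bw\Big)\Big(\frac1{|B|}\int_Bw^{-1/(q-1)}\Big)^{q-1}<\infty .$$
We use two standard facts.

- *Self-improvement* [7, Thm. 5.1, Cor. 9.8]. Suppose that $w$ is doubling and satisfies $(P_p)$ on all balls with the right-hand integral taken over a fixed dilate $\lambda B$. Then it satisfies $(P_p)$ on all balls.
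- *Muckenhoupt classes* [14, Ch. V]. The classes $A_q$ increase with $q$ and consist of doubling weights. Each $w\in A_q$ belongs to $A_{q'}$ for some $q'<q$.

Finally, $w$ is *parabolic* if the infimum of $\int|\nabla j|^2w$, over compactly supported Lipschitz $j$ with $j\ge1$ on $B_1$, is zero. Otherwise it is *transient*.

### 2.2. Brown's theorems

**Theorem 2.1** (Brown [4, Thms. 4.3.1, 5.1.1, 6.4.3, 6.4.4]). *Suppose that $f^*$ has bounded drift. Then $\delta_F$ is admissible if and only if $f^*$ is parabolic. It is admissible if the sphere integral diverges, and inadmissible if the ray integral is finite on a set of directions of positive measure.*

Brown asks for bounded ray integrals on a set of positive measure, which is equivalent. The sphere test gives parabolicity for any weight, by normalizing the radial test functions $\int_{\max(1,|x|)}^Rdr/V_w'(r)$ on $B_R$.

### 2.3. Weights with decaying drift are marginals

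A *gauge* is a nondecreasing function $\omega:[0,\infty)\to[1,\infty)$ for which
$$\ell(r)=\frac{1+r}{\omega(r)}$$
is also nondecreasing. Then $\ell$ is $1$-Lipschitz and $\ell(r)\le1+r$. From $r$ to $r'\ge r$, each of $\omega$ and $\ell$ grows by a factor at most $(1+r')/(1+r)$.

A weight has *$\omega$-drift* if $\log w$ is locally Lipschitz and
$$|\nabla\log w(x)|\lesssim\frac{\omega(|x|)}{\langle x\rangle}=\frac1{\ell(|x|)} .$$
Every such drift is bounded, and the gauge $\omega(r)=1+r$ asks for nothing more. The first assertion below adds a rate to [13, Lemma 2.3].

**Lemma 2.2** (comparison). *Let $w$ have $\omega$-drift. Then the marginal $f^*=\varphi*w$ of $F=w\,d\theta$ satisfies $f^*\asymp w$ and has $\omega$-drift. If $w$ is also doubling, there is $a_0>0$ such that*
$$\omega(|x|)^{-a_0}\lesssim\frac{|x|^mw(x)}{V_w(|x|)}\lesssim\omega(|x|)^m,\qquad|x|\ge1.\tag{1}$$

*Proof.* We have $e^{-C|z|}\le w(x+z)/w(x)\le e^{C|z|}$ and $\ell(|x|)\le(1+|z|)\,\ell(|x+z|)$. Integrating against $\varphi(z)$ gives $f^*\asymp w$ and $|\nabla f^*(x)|\lesssim w(x)/\ell(|x|)$.

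For (1), write $\ell=\ell(|x|)$ and $B=B(x,\ell/2)$. On $B$ the drift is $O(1/\ell)$, so $w(x)\asymp\ell^{-m}w(B)$. Also $B\subset B_{2|x|}$ and $B_{|x|}\subset4\omega(|x|)B$. Apply doubling and $\ell\asymp|x|/\omega(|x|)$. ∎

Apart from the drift, every property of weights asserted in our theorems is unchanged on passing to a comparable weight. So it suffices to construct weights.

We call $v$ a *model weight* if
$$|\nabla\log v(x)|\lesssim\langle x\rangle^{-1}\quad\text{and}\quad V_v(\langle x\rangle)\lesssim\langle x\rangle^mv(x).$$
An example is $\langle x\rangle^{D-m}$ with $D>0$. Joining two points by a radial segment and a circular arc shows that $v(x)\asymp v(y)$ whenever $\langle x\rangle\asymp\langle y\rangle$. Hence $v(x)\asymp V_v(\langle x\rangle)/\langle x\rangle^m$.

Model weights are doubling. Indeed, let $B=B(x_0,\rho)$. If $\rho\le\langle x_0\rangle/4$, then $v$ varies by a bounded factor on $2B$. Otherwise $2B\subset B_{6\rho}$, and $B$ contains a ball of radius $\rho/4$ on which $\langle x\rangle\asymp\rho$.

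### 2.4. Outward curves

A path $\gamma$ is *outward* if no point $\gamma(t)$ lies in the interior of the convex hull of $\{\gamma(s):s\le t\}$. Subpaths and dilates of outward paths are outward. If $\|\gamma(t)-x_0\|$ is nondecreasing for some norm and some $x_0$, then $\gamma$ is outward, because $\gamma(t)$ lies on the boundary of a closed convex set containing its past. The same holds if a nonzero linear functional is nondecreasing along $\gamma$.

Let $\mathcal O$ be the family of unbounded, locally rectifiable, outward curves $\gamma:[0,\infty)\to\mathbb R^m$. We call $w$ *opaque* if both of the following hold.

- **(O1)** The resistance $\int_\gamma\frac{ds}{\langle x\rangle^{m-1}w}$ is infinite for every $\gamma\in\mathcal O$.
- **(O2)** $\mathcal O$ has modulus zero: some Borel $g\ge0$ has $\int g^2w<\infty$ and $\int_\gamma g\,ds=\infty$ for every $\gamma\in\mathcal O$.

Condition (O1) makes every ray integral diverge. Condition (O2) defeats a much wider method. One can prove transience by exhibiting a flow of finite energy [12], for instance a random curve to infinity whose mean occupation density $J$ satisfies $\int J^2/w<\infty$. The ray test is the case of a random ray. Under (O2), every random curve in $\mathcal O$ with an occupation density has $\int gJ=\infty$, so $\int J^2/w=\infty$ by Cauchy–Schwarz.

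## 3. The reach of the sphere test

**Theorem 3.1** (completeness without doubling). *Let $w$ be a weight such that*
$$\inf_c\int_{B_r}|u-c|^2w\le Cr^2\int_{\mathbb R^m}|\nabla u|^2w\qquad(r\ge1,\ u\in C_c^1).\tag{2}$$
*Then the following are equivalent:*

*(i) $w$ is parabolic;*

*(ii) the sphere integral of $w$ diverges;*

*(iii) $\int_1^\infty r\,dr/V_w(r)=\infty$.*

*Consequently, if $f^*$ has bounded drift and satisfies (2), then $\delta_F$ is admissible if and only if it passes the sphere test.*

*Proof.* Write $V=V_w$. Condition (iii) says that $\sum_k4^k/V(2^k)=\infty$. Cauchy–Schwarz gives $\int_R^{2R}dr/V'\ge R^2/V(2R)$, so (iii) implies (ii), as in [13, Cor. 2.5]. The sphere test gives (ii)⇒(i).

Suppose that (iii) fails, so that in particular $V(r)\to\infty$. We apply Maz'ya's truncation method between medians. By mollification, (2) holds for compactly supported Lipschitz functions. Let $j\ge0$ be such a function with $j\ge1$ on $B_1$, and let $c_k$ be a $w$-median of $j$ on $B_{2^k}$. Then $c_0\ge1$, and $c_k=0$ for large $k$. Put $t_k=\min_{i\le k}c_i$ and $\Delta_k=t_k-t_{k+1}$, so that $\sum_k\Delta_k\ge1$.

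If $\Delta_k>0$, then $c_{k+1}=t_{k+1}<t_k\le c_k$. The function $\min\{(j-t_{k+1})_+,\Delta_k\}$ therefore takes each of the values $0$ and $\Delta_k$ on a subset of $B_{2^{k+1}}$ of weighted measure at least $V(2^k)/2$. By (2),
$$\tfrac14\Delta_k^2V(2^k)\le C4^{k+1}\int_{\{t_{k+1}<j<t_k\}}|\nabla j|^2w .$$
The domains of integration are disjoint. Hence, by Cauchy–Schwarz,
$$1\le16C\Big(\sum_k\frac{4^k}{V(2^k)}\Big)\int|\nabla j|^2w ,$$
and $w$ is transient. The last assertion follows from Theorem 2.1. ∎

For example, the logarithmic product prior of [13, Prop. 5.3] is not doubling. It is shown there to satisfy the Poincaré inequality on cubes, and so it satisfies (2). Its inadmissibility thus follows from $V(r)\asymp r^2\log^2(1+r)$, with no heat kernel asymptotics.

## 4. Doubling–Poincaré priors that no outward curve decides

### 4.1. The construction

We twist the cubical grid so that no outward path can follow it far. We then place an obstacle that avoids the twisted grid at every scale.

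Let $\Lambda=\mathbb Z^m+(\frac12,\dots,\frac12)$. Let $\mathbb G$ be the union of the unit segments, called *edges*, that join neighbouring points of $\Lambda$. Put $\mathcal U=\{\pm e_1,\dots,\pm e_m\}$. Choose a Lipschitz map $Q:[0,\frac13]\to SO(m)$ with $Q(\frac13)=I$ such that
$$\text{for all }e,e'\in\mathcal U\text{ there is }t\in[\tfrac18,\tfrac14]\text{ with }Q(t)e=e'.\tag{3}$$
This is possible because, for $m\ge2$, $SO(m)$ is connected and acts transitively on the sphere. Define
$$\Psi(z+y)=z+Q(|y|)y\qquad(z\in\Lambda,\ |y|\le\tfrac13),$$
and let $\Psi$ be the identity elsewhere. Then $\Psi$ is an $L$-bi-Lipschitz homeomorphism for some $L\ge1$. It commutes with integer translations, fixes $0$ and every point of $\Lambda$, and moves points by at most $\frac23$.

Put $\tau=1/(32L\sqrt m)$ and $b=\tau/(4L)$, and fix an integer $n_0>\sqrt m/b$. Define
$$\mathcal N=\Psi(\mathbb G),\qquad G=\{x:\operatorname{dist}(x,\mathcal N)\ge3b,\ \ n_0x_i\in\mathbb Z\text{ for some }i\}.$$
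Since $\operatorname{dist}(0,\mathbb G)\ge\frac12$, we have $0\in G$.

Fix $\eta\in(0,1)$ and an odd integer $N\ge8/b$ with $N^{1-\eta}\ge18m(n_0+1)$. The obstacle is
$$K=\{x:\operatorname{dist}(N^{-k}x,G)\le8/N\text{ for all }k\in\mathbb Z\}.\tag{4}$$
It is closed, contains $0$, and satisfies $NK=K$. Write $d(x)=\operatorname{dist}(x,K)$.

For a gauge $\omega$ and any closed set $E\ni0$, put
$$M_E(x)=\frac{\ell(|x|)+\operatorname{dist}(x,E)}{\langle x\rangle}.$$
The numerator is $2$-Lipschitz, and
$$\frac1{\omega(|x|)}\le M_E(x)\le2,\qquad|\nabla\log M_E(x)|\le\frac3{\ell(|x|)}.\tag{5}$$

**Theorem 4.1** (opaque priors). *Let $m\ge2$, and let $v$ be a D+P weight with $\omega$-drift. Suppose that $V=V_v$ satisfies, for some $a>0$,*
$$\int_1^\infty\frac{r\,dr}{V(r)}<\infty,\qquad\int_1^\infty\omega(r)^a\,\frac{r\,dr}{V(r)}=\infty.\tag{6}$$
*Let $w=vM_K^\alpha$ with $\alpha\ge a+m+1$. If $v$ is a model weight, it suffices that $\alpha\ge a+2-\eta$. Then:*

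*(a) $w$ is D+P, and it satisfies $(P_p)$ for every $p$ for which $v$ does;*

*(b) $V_w\asymp V$, and $w$ has $\omega$-drift;*

*(c) $w$ is opaque.*

*Consequently the marginal of $F=w\,d\theta$ has the same properties, $F$ lies in the undecided zone, and $\delta_F$ is inadmissible.*

For bounded drift, that is, for $\omega(r)=1+r$, the second condition in (6) holds for large $a$, because doubling volumes grow at most polynomially. So the theorem applies to *every* transient D+P marginal with bounded drift.

Model weights are D+P, as we note after Lemma 4.5. Thus the theorem applies in every dimension $m\ge2$ to
$$w(x)=(1+|x|)^{D-m}\Big(\frac{1+d(x)}{1+|x|}\Big)^{D},\qquad D>2,$$
which has volume growth $r^D$.

### 4.2. Proof of (c): outward curves meet the obstacle

**Lemma 4.2** (one scale). *Every compact outward path of diameter at least $4$ meets $G$.*

*Proof.* Let $\gamma$ be such a path and put $\sigma=\Psi^{-1}\circ\gamma$. Then $\operatorname{diam}\sigma\ge\frac83$. We first show that $\sigma$ has a point at distance at least $\tau$ from $\mathbb G$. Suppose that it has none.

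Let $U_z=\bar B(z,2\tau)$ for $z\in\Lambda$. A point at distance less than $\tau$ from two different edges is within $\sqrt2\,\tau$ of their common vertex. So, during a time interval in which $\sigma$ avoids all the $U_z$, it stays within $\tau$ of a single edge. If $\sigma$ met at most one $U_z$, its diameter would therefore be at most $2+2\tau<\frac83$.

Hence there are times $s_0<s_1$ and vertices $z'\ne z$ with $\sigma(s_0)\in U_{z'}$ and $\sigma(s_1)\in U_z$, such that $\sigma$ avoids all these balls in between. On $[s_0,s_1]$ the path follows one edge, so $z'=z+e$ for some $e\in\mathcal U$.

The coordinate $(\sigma-z)\cdot e$ passes from at least $1-2\tau$ to at most $2\tau$. Thus, for each $t\in[\frac18,\frac14]$, the path $\sigma$ comes within $\tau$ of $z+te$ before time $s_1$. By (3), for each $e'\in\mathcal U$ the path $\gamma$ visits before time $s_1$ a point $y_{e'}$ within $L\tau$ of $z+te'$, for some $t\ge\frac18$. Also $|\gamma(s_1)-z|\le2\tau$.

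Given a unit vector $\xi$, choose $e'$ with $\xi\cdot e'\ge m^{-1/2}$. Then
$$\xi\cdot(y_{e'}-\gamma(s_1))\ge\frac1{8\sqrt m}-3L\tau>0.$$
As $\xi$ is arbitrary, $\gamma(s_1)$ is interior to the convex hull of the points $y_{e'}$. This contradicts outwardness.

It follows that $\gamma$ has a point $y$ with $\operatorname{dist}(y,\mathcal N)\ge\tau/L=4b$. A closed cube of the grid $n_0^{-1}\mathbb Z^m$ containing $y$ has diameter less than $b$, so its boundary lies in $G$. The path is not contained in this cube, and so it meets the boundary. ∎

**Lemma 4.3** (the obstacle). *For every $k\in\mathbb Z$:*

*(i) every compact outward path in $\bar B(0,8N^k)$ of diameter at least $4N^k$ meets $K$;*

*(ii) $\operatorname{dist}(K,N^k\mathcal N)\ge2bN^k$.*

*Moreover, for every ball $B$ of radius $\rho$ and every $0<t\le\rho$,*

*(iii) $|\{x\in B:d(x)\le t\}|\lesssim(t/\rho)^\eta|B|$.*

*Proof.* (i) By scaling, take $k=0$, and call the path $\gamma_0$. Since $0\in G$, all its points satisfy the conditions in (4) with positive index.

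Suppose that $\gamma_n$ is a subpath of diameter at least $4N^{-n}$. By Lemma 4.2, the dilate $N^n\gamma_n$ meets $G$ at a point $y$. This dilate is not contained in $\bar B(y,4/N)$. So it has a subpath inside that ball which joins $y$ to the boundary. Scaling back gives a subpath $\gamma_{n+1}$ of $\gamma_n$, of diameter at least $4N^{-n-1}$, all of whose points satisfy the condition in (4) with index $-n$. The images of the $\gamma_n$ are nested compact sets, and any common point lies in $K$.

(ii) This follows from $\operatorname{dist}(G,\mathcal N)\ge3b$ and $8/N\le b$.

(iii) Call $N^k(z+[0,1]^m)$, $z\in\mathbb Z^m$, a cube of level $k$. Its intersection with $K$ lies within $8N^{k-1}$ of $m(n_0+1)$ hyperplanes parallel to its faces. Hence at most $18m(n_0+1)N^{m-1}\le N^{m-\eta}$ of its subcubes of level $k-1$ meet $K$. Iterating from a level with $N^k\asymp\rho$, we cover $K\cap2\bar B$ by $O((\rho/t)^{m-\eta})$ cubes of side comparable to $t$. Their $t$-neighbourhoods cover the set in (iii). ∎

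*Proof of Theorem 4.1(c).* For $k\ge0$ put $r_k=4N^k$, and let $\omega_k,\ell_k,V_k$ be the values of $\omega,\ell,V$ at $r_k$. Then $\ell_k\asymp r_k/\omega_k$ and $\ell_k\le2r_k$. By (6),
$$\sum_k\omega_k^a\,r_k^2/V_k=\infty.\tag{7}$$
The sets
$$S_k=\{x:\ r_k\le|x|\le2r_k,\ d(x)\le\ell_k/4\}$$
are disjoint, and $M_K\lesssim1/\omega_k$ on $S_k$.

Let $\gamma\in\mathcal O$. For every large $k$ it has a subpath in $\{r_k\le|x|\le2r_k\}$ joining the two boundary spheres. By Lemma 4.3(i), this subpath meets $K$ at a point $y$. It also has a point at distance at least $r_k/2\ge\ell_k/4$ from $y$. Therefore
$$\int_\gamma1_{S_k}\,ds\ge\ell_k/4\quad\text{for all large }k.\tag{8}$$

Next, we have
$$\sup_{S_k}v\lesssim\omega_k^{\kappa}\,V_k/r_k^m,\qquad v(S_k)\lesssim\omega_k^{-\nu}\,V_k .$$
In general these bounds hold with $(\kappa,\nu)=(m,0)$, by (1) and doubling. For a model weight they hold with $(\kappa,\nu)=(0,\eta)$, by Lemma 4.3(iii). In both cases the assumption on $\alpha$ gives $\alpha-\kappa-1\ge a$ and $\alpha+\nu-2\ge a$.

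By (8), the part of $\gamma$ in $S_k$ has resistance at least a constant times
$$\ell_k\,r_k^{1-m}\,\omega_k^{\alpha-\kappa}\,\frac{r_k^m}{V_k}\asymp\omega_k^{\alpha-\kappa-1}\,\frac{r_k^2}{V_k}.$$
Together with (7), this proves (O1).

For (O2), put $g_k=4\ell_k^{-1}1_{S_k}$. Then
$$\mathcal E_k:=\int g_k^2w\lesssim\omega_k^{2-\alpha-\nu}\,V_k/r_k^2 ,$$
so $T_k=\sum_{i\le k}\mathcal E_i^{-1}\to\infty$ by (7). Put $c_k=1/(\mathcal E_kT_k)$. The Abel–Dini theorem gives $\sum c_k=\infty$ and $\sum c_k^2\mathcal E_k<\infty$. By (8), the function $g=\sum c_kg_k$ satisfies (O2). ∎

### 4.3. Proof of (a) and (b): doubling and Poincaré

Call a ball $B(y,s)$ *remote* from $E$ if $\operatorname{dist}(y,E)\ge2s$. If $0\in E$, each of $\operatorname{dist}(x,E)$, $\langle x\rangle$ and $\ell(|x|)$ varies by a factor at most $3$ on a remote ball. So $M_E$ varies there by a factor at most $9$.

Call $E$ *porous* if, for some $c>0$, every ball of radius $\rho$ contains a remote ball of radius $c\rho$. The set $K$ is porous. Indeed, if $\sqrt mN^k\le\rho<\sqrt mN^{k+1}$, some point of $N^k\Lambda$ lies within $\rho/2$ of the centre, and Lemma 4.3(ii) applies to it.

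**Lemma 4.4** (doubling). *Let $E\ni0$ be closed and porous, let $v$ be doubling, and let $\alpha\ge0$. Then $w=vM_E^\alpha$ is doubling and $V_w\asymp V_v$.*

*Proof.* Let $B$ have radius $\rho$, and let $B'=B(y,c\rho)\subset B$ be remote. We claim that $M_E\lesssim M_E(y)$ on $2B$.

The numerator of $M_E$ is $2$-Lipschitz and is at least $2c\rho$ at $y$. So on $2B$ it is at most a constant times its value at $y$. If $\langle y\rangle\ge6\rho$, then $\langle x\rangle\ge\langle y\rangle/2$ on $2B$, and the claim follows. Otherwise $M_E(y)\ge c/3$, and the claim follows from $M_E\le2$. Hence
$$w(2B)\lesssim M_E(y)^\alpha v(2B)\lesssim M_E(y)^\alpha v(B')\lesssim w(B).$$
For $B=B_r$ with $r\ge1$ we have $\langle y\rangle\le2r$. Then $M_E(y)\gtrsim1$, which gives $V_w\gtrsim V_v$. The reverse inequality follows from $M_E\le2$. ∎

The next lemma is the chaining argument for uniform domains (compare [2, 7, 10]). The nets $N^k\mathcal N$ provide the chains.

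**Lemma 4.5** (chaining). *If a doubling weight $w$ satisfies $(P_p)$ uniformly on the balls remote from $K$, then it satisfies $(P_p)$ uniformly on all balls.*

*Proof.* Let $u\in C^1(\mathbb R^m)$. For $z\in N^k\mathcal N$, the ball $B(z,bN^k)$ is remote by Lemma 4.3(ii). Let $u_k(z)$ be the $w$-mean of $u$ on it. For a large constant $\lambda$, put
$$H_k(x)=\Big(\frac1{w(B(x,\lambda N^k))}\int_{B(x,\lambda N^k)}|\nabla u|^pw\Big)^{1/p}.$$
Suppose that $B'\subset B''\subset B(x,\lambda N^k)$, that $B''$ is remote, and that $B'$ has radius at least $bN^k/2$. Then doubling and $(P_p)$ on $B''$ give
$$|u_{B'}-u_{B''}|\lesssim N^kH_k(x).\tag{9}$$

Let $z,z'\in N^k\Lambda$ lie within $\sqrt mN^{k+1}$ of $x$. They are joined in $N^k\mathcal N$ by a path of length at most $2LmN^{k+1}$. Mark a bounded number of points along it, with steps at most $bN^k/2$. The balls of radius $bN^k$ about consecutive points contain a common ball of radius $bN^k/2$. With $\lambda=4LmN$, all these balls lie in $B(x,\lambda N^k)$, and (9) yields
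$$|u_k(z)-u_k(z')|\lesssim N^kH_k(x).\tag{10}$$

Let $z_k(x)$ be a point of $N^k\Lambda$ nearest to $x$. Since $N$ is odd, $N^{k+1}\Lambda\subset N^k\Lambda$. Apply (10) to $z_k(x)$ and $z_{k+1}(x)$. Apply (9) to the balls of radii $bN^k$ and $bN^{k+1}$ about $z_{k+1}(x)$. Together these give
$$|u_{k+1}(z_{k+1}(x))-u_k(z_k(x))|\lesssim N^kH_k(x).$$
By continuity, $u_k(z_k(x))\to u(x)$ as $k\to-\infty$.

Now let $B=B(x_0,\rho)$ with $N^{n-1}<\rho\le N^n$, and put $c=u_n(z_n(x_0))$. Telescoping, and using (10) once more at level $n$, we get
$$|u(x)-c|\lesssim\sum_{k\le n}N^kH_k(x),\qquad x\in B.$$
By doubling, $w(B(x,s))\asymp w(B(y,s))$ when $|x-y|<s$. So Fubini's theorem gives
$$\int_BH_k^p\,w\lesssim\int_{(1+\lambda N)B}|\nabla u|^pw\qquad(k\le n).$$
Minkowski's inequality and $\sum_{k\le n}N^k\lesssim\rho$ now give $(P_p)$ with the energy taken over $(1+\lambda N)B$. Self-improvement removes the dilation. ∎

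A model weight is doubling and varies by a bounded factor on each remote ball. By Lemma 4.5 and the Euclidean Poincaré inequality, it satisfies $(P_p)$ for every $p\ge1$.

*Proof of Theorem 4.1(a), (b) and of the consequence.* Lemma 4.4 and (5) give doubling and (b). On remote balls $M_K$ varies by a bounded factor, so $w$ inherits $(P_p)$ from $v$ there. Lemma 4.5 completes (a).

By Lemma 2.2, the marginal $f^*$ has the same properties. By (6) and Theorem 3.1, it is transient and its sphere integral converges. By (O1), all its ray integrals diverge. Inadmissibility follows from Theorem 2.1. ∎

## 5. The thresholds of the zone

### 5.1. Drift and Muckenhoupt exponent

**Theorem 5.1** (exact thresholds). *Let $m\ge2$, let $\omega$ be a gauge, and let $v$ be a doubling weight whose volume $V=V_v$ satisfies $\int_1^\infty r\,dr/V(r)<\infty$.*

*(a) The following are equivalent:*

- *(i) some prior in the undecided zone has a doubling marginal with $\omega$-drift and volume comparable to $V$;*
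- *(ii) some prior has an opaque D+P marginal with $\omega$-drift and volume comparable to $V$;*
- *(iii) $\int_1^\infty\omega(r)^a\,r\,dr/V(r)=\infty$ for some $a>0$.*

*(b) Suppose that $v\in A_q$ and that $\omega(r)=(1+r)^{1-\beta}$ with $0\le\beta\le1$. Add the requirement $f^*\in A_q$ to (i) and to (ii). Then each is equivalent to*
$$D-2<(1-\beta)(q-2),\qquad\text{where }D=\liminf_{r\to\infty}\frac{\log V(r)}{\log r}.\tag{11}$$

*Proof.* In both parts, (ii) implies (i) by Theorem 3.1 and (O1).

*Part (a).* Under (i), the lower bound in (1) shows that every ray integral is at most a constant times $\int_1^\infty\omega^{a_0}r\,dr/V$. The ray test is silent, so (iii) holds.

For (iii)⇒(ii), define a radial weight $v_0$ by $v_0(x)=2^{-jm}V(2^j)$ when $\langle x\rangle=2^j$, $j\ge0$. In between, interpolate $\log v_0$ linearly in $\log\langle x\rangle$. Doubling gives $|\nabla\log v_0|\lesssim1/\langle x\rangle$. Reverse doubling gives
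$$V_{v_0}(2^n)\asymp\sum_{j\le n}V(2^j)\asymp V(2^n).$$
So $v_0$ is a model weight with volume comparable to $V$, and Theorem 4.1 applies to it.

*Part (b): (11) implies (ii).* Convergence of the volume integral gives $D\ge2$. So (11) forces $\beta<1$ and $q>2$. Choose $a\in(0,q-2)$ with $D-2<(1-\beta)a$. Then $\omega(r)^ar^2/V(r)$ is unbounded, and (6) holds. Choose $\eta$ so close to $1$ that
$$\alpha:=a+2-\eta<\eta(q-1),$$
and construct $K$ with this $\eta$. By Theorem 4.1, it remains to check that $w=v_0M_K^\alpha\in A_q$.

Put $s=1/(q-1)$. Since $\alpha s<\eta$, Lemma 4.3(iii) gives, for every ball $B=B(x_0,\rho)$,
$$\frac1{|B|}\int_Bd^{-\alpha s}\lesssim\rho^{-\alpha s}.\tag{12}$$

Suppose first that $\rho\le\langle x_0\rangle/4$. On $B$, the weight $w$ is then comparable to a constant multiple of $h^\alpha$, where $h(x)=\ell(|x|)+d(x)$. If $\sup_Bh\ge8\rho$, then $h$ varies on $B$ by a factor at most $2$. Otherwise $d\le h\le8\rho$ on $B$, and (12) gives the $A_q$ bound.

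Any other ball lies in $B_{5\rho}$, so it suffices to treat $B_r$ with $r\ge1$. On the ring $R_j=\{2^j\le\langle x\rangle<2^{j+1}\}$ we have $v_0\asymp v(R_j)/|R_j|$ and $M_K\gtrsim2^{-j}d$. By (12) and Jensen's inequality,
$$\int_{R_j}w^{-s}\lesssim|R_j|\Big(\frac{v(R_j)}{|R_j|}\Big)^{-s}\le\int_{R_j}v^{-s}.$$
Thus $\int_{B_r}w^{-s}\lesssim\int_{B_{4r}}v^{-s}$. Also $w(B_r)\lesssim v(B_{4r})$. The bound for $w$ now follows from $v\in A_q$.

*Part (b): (i) implies (11).* Suppose that (11) fails. Let $f^*\in A_q$ have $\omega$-drift and volume comparable to $V$. We show that almost every ray integral converges.

If $\beta=1$, this follows from (1). In the other cases write $r=2^k$, and let $I_k(\xi)$ be the part of the ray integral over $[r,2r]$. If $q\le2$, the $A_2$ condition gives $\int I_k\,d\xi\lesssim r^2/V(r)$, which is summable. This is the estimate used in [5].

Now let $\beta<1$ and $q>2$. Choose $q'\in(2,q)$ with $f^*\in A_{q'}$, and put $s=1/(q'-1)<1$. Define
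$$h_k=\frac{V(r)}{r^mf^*},\qquad Y_k(\xi)=\frac1r\int_r^{2r}h_k(t\xi)^s\,dt .$$
The $A_{q'}$ condition on $B_{2r}$ gives $\int Y_k\,d\xi\lesssim1$. By Markov's inequality and the Borel–Cantelli lemma, almost every $\xi$ has $Y_k(\xi)\le k^2$ for all large $k$.

Each $t\in[r,2r]$ lies in a subinterval of length $\ell(r)/2$, and on this subinterval $h_k(t\xi)$ varies by a bounded factor. Hence $\sup_th_k(t\xi)^s\lesssim\omega(r)Y_k(\xi)$. Since $(1-s)/s=q'-2$,
$$I_k(\xi)\lesssim\frac{r^2}{V(r)}\,Y_k(\xi)\,\sup_th_k(t\xi)^{1-s}\lesssim\frac{r^2}{V(r)}\,\omega(r)^{q'-2}\,Y_k(\xi)^{q'-1}.$$
As $(1-\beta)(q'-2)<D-2$, the factor $r^2\omega(r)^{q'-2}/V(r)$ is $O(2^{-\epsilon k})$ for some $\epsilon>0$. So $\sum_kI_k(\xi)<\infty$ almost everywhere. ∎

The weight $\langle x\rangle^{D-m}$ lies in $A_q$ for $0<D<mq$, so the statement in the abstract follows. In particular, with bounded drift and volume growth $r^D$, $D>2$, the ray test decides every $A_D$ marginal. For each $q>D$ there is an opaque D+P marginal in $A_q$ with that growth.

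If the volume growth is left free, the drift may be as close to $1/|x|$ as we like.

**Lemma 5.2** (barely transient growth). *For every unbounded gauge $\omega$, some model weight satisfies (6) with $a=1$.*

*Proof.* Choose $n_j\ge1$ with $\omega(e^{n_j})\ge2^j$, and put $\chi(t)=\sum_{j\ge1}2^{-j}n_j^{-1}e^{-t/n_j}$. Then $-\chi\le\chi'\le0$ and $\int_0^\infty\chi=1$. On the other hand $\int_0^\infty\omega(e^t)\chi(t)\,dt=\infty$, since each term contributes at least $1/e$. The weight $v(x)=\langle x\rangle^{2-m}/\chi(\log\langle x\rangle)$ is a model weight with $V_v(r)\asymp r^2/\chi(\log r)$. Substituting $r=e^t$ gives (6). ∎

**Corollary 5.3.** *If $\omega$ is bounded, no prior whose marginal has $\omega$-drift is undecided. If $\omega$ is unbounded, some undecided prior has an opaque D+P marginal with $\omega$-drift.*

*Proof.* In the first case $f^*$ varies by a bounded factor on each sphere, so every ray integral is comparable to the sphere integral. In the second case, combine Lemma 5.2 with Theorem 4.1. ∎

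### 5.2. The Poincaré constant cannot be relaxed

Every function $\psi\ge1$ that tends to infinity dominates an unbounded gauge, namely $\inf_{s\ge0}\psi(s)\max\{1,(1+r)/(1+s)\}$. So the next result shows that the factor $r^2$ in Theorem 3.1 admits no such loss. The example is a shallow version of the walls in [13, Prop. 5.2].

**Proposition 5.4** (shallow walls). *Let $m\ge2$, and let $\psi$ be an unbounded gauge. There is a prior in the undecided zone for which $\delta_F$ is admissible, and whose marginal is doubling, has bounded drift, and satisfies $(P_2)$ on every ball with $C\psi(\rho)\rho^2$ in place of $C\rho^2$.*

*Proof.* Use the gauge $\omega=\sqrt\psi$. Take $v$ from Lemma 5.2, and write $V=V_v$. Put
$$E=\{0\}\cup\bigcup_{k\in\mathbb Z}\{|x|_\infty=2^k\},\qquad w=vM_E^2 .$$
Each ball of radius $\rho$ contains a ball of radius $\rho/4$ on which $|x|$ varies by a factor at most $3$. There $E$ lies in a bounded number of hyperplanes. So $E$ is porous, and $w$ is doubling by Lemma 4.4. Its drift is bounded by (5).

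*The Poincaré constant.* Let $B=B(x_0,\rho)$. If $\langle x_0\rangle<2\rho$, then $1/\omega(3\rho)\le M_E\le2$ on $B$. Otherwise $\langle x\rangle$ varies on $B$ by a factor at most $3$, and $\ell(|x|)\ge\ell(\rho)/2$ there. The numerator of $M_E$ then varies by a factor at most $1+8\rho/\ell(\rho)\le9\omega(\rho)$. In both cases $M_E^2$ varies on $B$ by a factor $O(\psi(\rho))$. Since $v$ is D+P, the stated inequality follows.

*Parabolicity.* For $k\ge0$ put $\ell_k=\ell(2^k)$. Let $j_k$ equal $1$ for $|x|_\infty\le2^k$, vanish for $|x|_\infty\ge2^k+\ell_k/2$, and be linear in $|x|_\infty$ in between. The open transition layers are disjoint, and $M_E\lesssim1/\omega(2^k)$ on the $k$th layer. Hence
$$\mathcal E_k:=\int|\nabla j_k|^2w\lesssim\frac1{\ell_k^2\,\omega(2^k)^2}\cdot\frac{\ell_k}{2^k}V(2^k)\asymp\frac{V(2^k)}{4^k\,\omega(2^k)} .$$
By Lemma 5.2, $\sum\mathcal E_k^{-1}=\infty$. The convex combination of $j_0,\dots,j_n$ with coefficients proportional to $\mathcal E_k^{-1}$ equals $1$ on $B_1$. Its energy is $(\sum_{k\le n}\mathcal E_k^{-1})^{-1}$, which tends to $0$. So $\delta_F$ is admissible for $F=w\,d\theta$, and the ray test is necessarily silent.

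*The sphere test.* The spherical mean of $\operatorname{dist}(x,E)^2/|x|^2$ is continuous, positive, and invariant under $r\mapsto2r$. It is therefore bounded below. So $\bar w(r)\gtrsim V(r)/r^m$ for $r\ge1$, and the sphere integral converges. ∎

## 6. Discussion

Brown's two tests behave very differently under a Poincaré inequality. The sphere test becomes complete as soon as the inequality holds on balls about one point. The ray test stays incomplete under doubling and even $(P_1)$, and replacing rays by arbitrary outward curves does not help. For the priors of Theorem 4.1, a random escape route of finite energy must almost surely turn back into the interior of the convex hull of its own past.

These priors can also be statistically mild. Take $m\ge3$ and $v\equiv1$ in Theorem 5.1. Then for each $\beta<1$ there is an opaque D+P example with $\delta_F(x)-x=O(|x|^{-\beta})$. By Corollary 5.3, no undecided prior attains $\beta=1$.

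Two questions are not answered here. First, we have found the Muckenhoupt threshold only for power gauges. For slowly growing gauges, the factor $k^2$ lost in the Borel–Cantelli step is no longer harmless. Second, the question in [13, §7] of an explicit exhaustion for the whole zone is settled above only under (2), where spheres suffice. By Proposition 5.4, spheres no longer suffice after any unbounded loss in the Poincaré constant.
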